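# A Short Proof of the Interior Point Bound for Monotone Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an affine variational inequality in $n$ variables, with a positive semi-definite matrix, $m\ge1$ inequality constraints, $p$ equality constraints and integer data of size $L$. Put $K=m+n+p$. Cao and Ferris showed that it can be solved exactly, or recognized as unsolvable, in $O(m^{1/2}L)$ path following iterations and $O(m^{1/2}K^{5/2}L)$ arithmetic operations. We give a short, self-contained proof, with the operation count $O((m^3+K^2)L)$. We add a small multiple of the identity to the optimality system, follow a path from the center of a cube, and round each coordinate by continued fractions. No rank reduction, artificial variable, homogeneous model, auxiliary linear program or search for a basis is needed.

## 1. Introduction

Let $M$ be an $n\times n$ positive semi-definite matrix, not necessarily symmetric, let $q\in\mathbb R^n$, and let
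$$X=\{x\mid Ax\le b,\ Bx=d\},$$
where $A$ has $m\ge1$ rows and $B$ has $p\ge0$ rows. We seek $x\in X$ with
$$(Mx+q)^T(x'-x)\ge0\quad\text{for all }x'\in X.\tag{AVI}$$
All data are integers. Put $K=m+n+p$ and, following [2], measure the size of the problem by
$$L=1+\log K^2+\Big\lfloor\sum_a\log(1+|a|)\Big\rfloor,$$
where $a$ runs over the entries of $M,A,B,q,b,d$.

**Theorem 1.1.** *For integer data with $M$ positive semi-definite and $m\ge1$, one can find an exact solution of* (AVI)*, or determine that there is none, in $O(m^{1/2}L)$ path following iterations and a total of $O((m^3+K^2)L)$ arithmetic operations.*

Nothing is assumed about rank, feasibility or boundedness. Since $m^3+K^2\le2m^{1/2}K^{5/2}$, the theorem contains both bounds of Cao and Ferris [2], namely $O(m^{1/2}K^3L)$ and its refinement $O(m^{1/2}K^{5/2}L)$.

Most of the work in earlier proofs lies before and after the Newton iteration. Cao and Ferris reduce to a problem of full rank and obtain a central path from maximal monotonicity. They start by solving a linear program and building an artificial problem, and they finish by moving to a basic solution. For the step estimates, the rank-one updates and the final move they refer to Kojima, Mizuno and Yoshise [7]. Homogeneous models [1, 13, 16] make the start easy, but require a nonlinear embedding and a study of its solutions. Ma, Végh and Vladu [9] give a short analysis of the Newton iteration for a wider class of matrices, and their complete algorithm also solves linear programs.

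Here one perturbation does all of this surrounding work. The perturbed problem always has a solution, its free variables can be eliminated, and its solution lies in a known box. If (AVI) is solvable, that solution can be rounded one coordinate at a time.

The closest earlier work we know is that of Neuenhofen and Bellavia [12]. They combine a box with regularization to solve convex quadratic programs approximately without rank assumptions. Our other ingredients are also known:

- Regularized solutions converge to a solution of least norm [3, 14].
- Signs of rational functions of a parameter eventually stabilize, as in asymptotic linear programming [4].
- Continued fractions were used for exact quadratic programming in [8].
- Barrier methods for monotone operators on bounded sets appear in [11], and the free start at the center of a cube appears in [15].
- Delayed rank-one updating is due to Karmarkar [6].

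Our contribution is to assemble these into a short and complete proof. Beyond linear algebra and calculus, it uses only linear programming duality, the contraction principle and elementary facts about continued fractions.

The method has three steps.

**Step 1:** Regularize the optimality conditions (Section 2).

**Step 2:** Eliminate the free variables and solve the remaining problem approximately on a cube (Sections 3 and 4).

**Step 3:** Round the coordinates and test the result (Section 4).

Appendix A, which the main proof does not use, verifies the step estimate [2, Theorem 4.1] for the original iteration of Cao and Ferris.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for a vector of ones, $\circ$ for the componentwise product and $\log$ for the logarithm to base 2. Index sets as subscripts select submatrices. Definiteness of a matrix refers to its quadratic form. An arithmetic operation is an addition, subtraction, multiplication, division or comparison.

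## 2. Transformation to a Positive Definite Problem

Define
$$N=\begin{pmatrix}0&-A&0\\A^T&M&B^T\\0&-B&0\end{pmatrix},\qquad r=\begin{pmatrix}b\\q\\d\end{pmatrix},\qquad z=\begin{pmatrix}u\\x\\s\end{pmatrix},\qquad C=\mathbb R^m_+\times\mathbb R^{n+p}.$$
Then $z^TNz=x^TMx\ge0$. For $\tau\ge0$ consider the problem
$$z\in C,\qquad w:=(N+\tau I)z+r\in\mathbb R^m_+\times\{0\},\qquad z\circ w=0.\tag{$P_\tau$}$$
A point $x$ solves (AVI) exactly when it minimizes the linear function $x'\mapsto(Mx+q)^Tx'$ over $X$. By linear programming duality, this holds exactly when $(u,x,s)$ solves $(P_0)$ for some $u$ and $s$.

If $z^\tau$ solves $(P_\tau)$, with corresponding vector $w^\tau$, then $(z-z^\tau)^Tw^\tau=z^Tw^\tau\ge0$ for all $z\in C$. Adding $(z-z^\tau)^T(N+\tau I)(z-z^\tau)\ge\tau\|z-z^\tau\|^2$ gives
$$\tau\|z-z^\tau\|^2\le(z-z^\tau)^T\big((N+\tau I)z+r\big)\quad\text{for all }z\in C.\tag{2.1}$$

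**Lemma 2.1.** *Let $\tau>0$. Then $(P_\tau)$ has a solution. Any solution $z^\tau$ satisfies $\|z^\tau\|\le\|r\|/\tau$, and also $\|z^\tau\|\le\|z^0\|$ for every solution $z^0$ of $(P_0)$.*

*Proof.* Put $H=N+\tau I$ and $\gamma=\tau/\|H\|^2$. Then $\|h-\gamma Hh\|^2\le(1-\gamma\tau)\|h\|^2$ for all $h$. So the map sending $z$ to the projection of $z-\gamma(Hz+r)$ onto $C$ is a contraction. Its fixed point solves $(P_\tau)$.

The first bound follows from (2.1) with $z=0$. For the second, apply (2.1) to the solution $z^0$ of $(P_0)$, with $z=z^\tau$:
$$0\le(z^\tau-z^0)^T(w^\tau-\tau z^\tau)\le-\tau(z^\tau-z^0)^Tz^\tau.$$
Thus $\|z^\tau\|^2\le\|z^0\|\,\|z^\tau\|$. $\square$

Now fix
$$\Delta=16\prod_{i=1}^K\Big(1+|r_i|+\sum_{j=1}^K|N_{ij}|\Big),\qquad\varepsilon=\Delta^{-5},$$
and a solution $z^\varepsilon$ of $(P_\varepsilon)$. Each entry of the data occurs at most twice in $(N\ \ r)$, so $\log\Delta\le2L+4$.

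**Lemma 2.2.** *If $(P_0)$ is solvable, it has a solution $\bar z$ whose coordinates are fractions with denominators at most $\Delta$, and for which $\|\bar z-z^\varepsilon\|_\infty\le4\Delta^{-3}$.*

*Proof.* Let $\mathcal F$ be the set of integer polynomials in $\tau$ whose coefficients have absolute sum at most $\Delta$. This sum is subadditive and submultiplicative. Expanding determinants therefore shows that every minor of $(N+\tau I\ \ \ r)$ belongs to $\mathcal F$. For $f\in\mathcal F$,
$$|f(\tau)-f(0)|\le\Delta\varepsilon\le\tfrac12\qquad(0\le\tau\le\varepsilon).\tag{2.2}$$
Hence a nonzero $f\in\mathcal F$ has no root in $(0,\varepsilon]$: divide it by a power of $\tau$ so that $|f(0)|\ge1$, and apply (2.2).

Let $\beta$ be the support of $z^\varepsilon$. For $\tau>0$ define
$$z_\beta(\tau)=-(N_{\beta\beta}+\tau I)^{-1}r_\beta,\qquad z_i(\tau)=0\ \ (i\notin\beta),\qquad w(\tau)=(N+\tau I)z(\tau)+r.$$
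Since $w^\varepsilon_\beta=0$, we have $z(\varepsilon)=z^\varepsilon$. Each coordinate of $z(\tau)$ and of $w(\tau)$ has the form $f/g$ with $f,g\in\mathcal F$ and $g=\det(N_{\beta\beta}+\tau I)$, an empty determinant being 1. For $z(\tau)$ this is Cramer's rule. For $w(\tau)$, we have $w_\beta(\tau)=0$ and
$$g(\tau)\,w_i(\tau)=\det\begin{pmatrix}N_{\beta\beta}+\tau I&r_\beta\\N_{i\beta}&r_i\end{pmatrix}\qquad(i\notin\beta).$$
So each coordinate keeps the same sign (positive, zero or negative) on $(0,\varepsilon]$. The conditions in $(P_\tau)$ concern only these signs. Therefore $z(\tau)$ solves $(P_\tau)$ for all $\tau\in(0,\varepsilon]$.

By Lemma 2.1, $z(\tau)$ stays bounded as $\tau\downarrow0$. Write a nonzero coordinate as $f/g$ and cancel common powers of $\tau$. Boundedness forces $g(0)\ne0$. Hence $z(\tau)$ has a limit $\bar z$, which solves $(P_0)$ by continuity. The coordinate in question tends to $f(0)/g(0)$, where $1\le|g(0)|\le\Delta$. Finally, (2.2) gives
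$$\left|\frac{f(\varepsilon)}{g(\varepsilon)}-\frac{f(0)}{g(0)}\right|\le\frac{\Delta\varepsilon\,\big(|f(0)|+|g(0)|\big)}{|g(\varepsilon)|\,|g(0)|}\le4\Delta^2\varepsilon=4\Delta^{-3}.\qquad\square$$

## 3. The Path Following Algorithm

In this section $S$ is any positive semi-definite $m\times m$ matrix, $c\in\mathbb R^m$ and $T\ge1$. We solve approximately the variational inequality for $y\mapsto Sy+c$ on the cube $[-1,1]^m$.

On $(-1,1)$ let
$$\phi(a)=\frac a{1-|a|},\qquad\text{so that}\qquad\phi'(a)=\frac1{(1-|a|)^2}.$$
This is the derivative of the function $-|a|-\ln(1-|a|)$, familiar from the theory of self-concordance [11]. We apply $\phi$ to vectors componentwise. For $y\in(-1,1)^m$ and $t>0$ put $\delta_i=1-|y_i|$ and
$$F(y,t)=t(Sy+c)+\phi(y),\qquad\rho(y,t)=\|\delta\circ F(y,t)\|=\|t\,\delta\circ(Sy+c)+y\|.$$
The algorithm increases $t$ while keeping $\rho$ small. It stores a positive diagonal matrix $D$ such that $t(S+D)$ approximates the Jacobian of $F$. The matrix $S+D$ is positive definite, and hence invertible.

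**Step 1:** Set $y=0$, $\ t=1/(25(1+\|c\|_1))$, $\ D=I/t$ and $\theta=1/(25\lceil\sqrt m\,\rceil)$.

**Step 2:** If $t\ge T$, stop.

**Step 3:** Replace $t$ by $(1+\theta)t$.

**Step 4:** For each $i$ with $t\delta_i^2D_{ii}\notin[0.9,1.1]$, reset $D_{ii}=1/(t\delta_i^2)$.

**Step 5:** Solve $t(S+D)h=-F(y,t)$, replace $y$ by $y+h$, and return to Step 2.

**Lemma 3.1.** *At every visit to Step 2, $y\in(-1,1)^m$ and $\rho(y,t)\le0.04$. In Step 5, the vector with components $\hat h_i=h_i/\delta_i$ satisfies $\|\hat h\|\le0.1$, where $\delta$ is taken before the step.*

*Proof.* Initially $\rho=t\|c\|\le0.04$. Suppose the first assertion holds at Step 2. Step 3 multiplies the vector $t\,\delta\circ(Sy+c)+y$ by $1+\theta$ and subtracts $\theta y$. Afterwards
$$\rho\le1.04\cdot0.04+\theta\sqrt m\le0.09.$$
In Step 5, positive semi-definiteness of $S$ gives
$$0.9\,\|\hat h\|^2\le t\,h^T(S+D)h=-h^TF(y,t)\le0.09\,\|\hat h\|,$$
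so $\|\hat h\|\le0.1$. Consequently $0.9\,\delta_i\le1-|\xi|\le1.1\,\delta_i$ for all $\xi$ between $y_i$ and $y_i+h_i$. In particular, $y+h\in(-1,1)^m$.

By the choice of $h$, we have $F(y+h,t)=\phi(y+h)-\phi(y)-tDh$. The mean value theorem gives, for some such $\xi$,
$$\delta_iF_i(y+h,t)=\left(\frac{\delta_i^2}{(1-|\xi|)^2}-t\delta_i^2D_{ii}\right)\hat h_i.$$
The two terms in parentheses lie in $[0.82,1.24]$ and $[0.9,1.1]$, so they differ by at most $0.34$. Thus $\rho(y+h,t)\le1.1\cdot0.34\cdot0.1<0.038$. $\square$

**Theorem 3.2.** *Let $\Lambda=\log\big(25T(1+\|c\|_1)\big)$. The algorithm stops after $O(m^{1/2}\Lambda)$ iterations and can be carried out in $O(m^3\Lambda)$ arithmetic operations. Its final point satisfies*
$$(y-y')^T(Sy+c)\le2m/T\quad\text{for all }y'\in[-1,1]^m.\tag{3.1}$$

*Proof.* The iteration count follows from Steps 1–3.

For (3.1), put $v=Sy+c$. Then $(y_i-y_i')v_i\le y_iv_i+|v_i|$, and $|t\delta_iv_i+y_i|\le0.04$ by Lemma 3.1. If $y_iv_i\le0$, then
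$$y_iv_i+|v_i|=\delta_i|v_i|\le1.04/t.$$
If $y_iv_i>0$, then both $|y_i|$ and $t\delta_i|v_i|$ are at most $0.04$, so
$$y_iv_i+|v_i|\le2\delta_i|v_i|\le0.08/t.$$
Summing over $i$ and using $t\ge T$ proves (3.1).

To count operations, maintain $W=(S+D)^{-1}$. Its initial computation costs $O(m^3)$. When $D_{ii}$ changes by $\gamma$, the new inverse is
$$W-\frac{\gamma\,W_{\cdot i}W_{i\cdot}}{1+\gamma W_{ii}}.$$
The denominator is the ratio of the new and old determinants of $S+D$, so it is nonzero. Each reset thus costs $O(m^2)$, as does the rest of an iteration.

A reset of $D_{ii}$ requires $\ell_i:=\ln(t\delta_i^2)$ to have moved by more than $\ln1.1$ since $D_{ii}$ was last set. Step 3 moves $\ell_i$ by at most $\theta$, and Step 5 moves it by at most $-2\ln(1-|\hat h_i|)\le3|\hat h_i|$. The total movement in one iteration is therefore at most
$$m\theta+3\sqrt m\,\|\hat h\|\le\sqrt m.$$
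So there are $O(m\Lambda)$ resets in all, at a cost of $O(m^3\Lambda)$. $\square$

## 4. Recovering an Exact Solution

We use Legendre's theorem [5, Theorem 19]: *if $j/k$ is in lowest terms, $k>0$ and $|\xi-j/k|<1/(2k^2)$, then $j/k$ is a convergent of the continued fraction of $\xi$.*

*Proof of Theorem 1.1.* Separate the first $m$ coordinates from the others by writing
$$N=\begin{pmatrix}0&-E\\E^T&Q\end{pmatrix},\qquad r=\begin{pmatrix}b\\r'\end{pmatrix}.$$
Since $Q$ is positive semi-definite, $G=(Q+\varepsilon I)^{-1}$ exists, is positive definite and has norm at most $1/\varepsilon$. Put $R=\Delta^6$, and for $y\in\mathbb R^m$ define
$$Z(y)=\begin{pmatrix}u\\-G(E^Tu+r')\end{pmatrix},\qquad u=R(e+y).$$
These are precisely the points $z$ at which the last $n+p$ coordinates of $(N+\varepsilon I)z+r$ vanish. Moreover,
$$(N+\varepsilon I)Z(y)+r=\begin{pmatrix}Sy+c\\0\end{pmatrix},\qquad S=R(\varepsilon I+EGE^T),\quad c=Se+b+EGr',$$
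and $S$ is positive definite.

Run the algorithm of Section 3 on $S$ and $c$ with $T=2m\Delta^{17}$, and let $z=Z(y)$ for its final point $y$. Replace each coordinate of $z$ by the nearest of its convergents with denominator at most $\Delta$. If the resulting vector solves $(P_0)$, return its $x$-part. Otherwise report that (AVI) is unsolvable.

*Correctness.* A returned point is certainly a solution. It remains to show that the test succeeds whenever $(P_0)$ is solvable.

Lemma 2.1 gives $\|z^\varepsilon\|\le\|r\|/\varepsilon\le R$. Hence $z^\varepsilon=Z(y')$ for some $y'\in[-1,1]^m$. Since $z\in C$, inequalities (2.1) and (3.1) give
$$\varepsilon\|z-z^\varepsilon\|^2\le R\,(y-y')^T(Sy+c)\le2mR/T=\Delta^{-11}.$$
Thus $\|z-z^\varepsilon\|\le\Delta^{-3}$. For the solution $\bar z$ of Lemma 2.2 we obtain
$$|z_i-\bar z_i|\le5\Delta^{-3}<\frac1{2\Delta^2}\qquad(1\le i\le K).$$
By Legendre's theorem, $\bar z_i$ is a convergent of $z_i$. Distinct fractions with denominators at most $\Delta$ differ by at least $\Delta^{-2}$, so $\bar z_i$ is the nearest one. The rounded vector is therefore $\bar z$.

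*Cost.* At most $L$ entries of the data are nonzero. So $Q$ vanishes outside a principal submatrix of order at most $\min(K,2L)$, and $G$ can be computed in $O(K^2L)$ operations. The same bound covers $S$ and $c$, because $E$ has at most $L$ nonzero entries.

Since $\|E\|,\|r\|\le\Delta$, the numbers $T$, $\|S\|$, $\|c\|_1$ and $\|z\|$ are at most $2^{O(L)}$. Theorem 3.2 therefore gives $O(m^{1/2}L)$ iterations and $O(m^3L)$ operations.

Rounding a coordinate takes $O(L)$ operations, even without a floor operation. Its integer part is found by bisection. Each later partial quotient $a_j$ is found by doubling and bisection in $O(1+\log a_j)$ operations, and the search is abandoned once it shows that $a_j>\Delta$. The denominators of the convergents satisfy $k_j=a_jk_{j-1}+k_{j-2}$. Hence those with $k_j\le\Delta$ involve $O(\log\Delta)$ partial quotients, whose product is at most $\Delta$.

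Forming $z$ and making the final test cost $O(K^2)$. The total is $O((m^3+K^2)L)$. $\square$

**Remark.** As in [2], the theorem counts arithmetic operations. To obtain polynomial bit complexity as well, truncate the coordinates of $y$ toward zero after Step 5. The function $\rho(\cdot,t)$ has Lipschitz constant $2^{O(L)}$ on the cube, and $\rho\le0.04$ implies
$$\delta_i\ge\frac{0.96}{1+t|(Sy+c)_i|}\ge2^{-O(L)}.$$
So keeping a suitable $O(L)$ binary places changes $\rho$ by at most $0.002$ and each $\ell_i$ by at most $\theta$. The estimates of Section 3 leave room for both changes. Then $y$, $t$ and $D$ have polynomial length, and so do $S$, $c$ and $W$, by Cramer's rule.

## 5. Conclusion

For integer data and $m\ge1$, a monotone affine variational inequality can be solved exactly, or shown to be unsolvable, in $O((m^3+K^2)L)$ arithmetic operations. The proof consists of a sign argument for integer polynomials and an elementary Newton estimate on a cube. The same estimate covers the rank-one updates, and unsolvability is detected by the final test alone. The constants were chosen to keep the proof short, and we make no claim of practical efficiency.

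## Appendix A. The Primal-Dual Step Estimate

For completeness we prove [2, Theorem 4.1], with the stronger constants mentioned in the remark that follows it there. The argument is standard; see [7, 10]. Equations (A.1) are the Newton system of [2] in our notation.

**Theorem A.1.** *Let $0<\alpha\le1/5$ and $\sigma=\alpha/(1-\alpha)$. Let $u,v\in\mathbb R^m$ be positive, with $\|u\circ v-\zeta e\|\le\alpha\zeta$ for $\zeta=u^Tv/m$. Put $\mu=(1-\sigma/\sqrt m)\zeta$, and suppose that $\dot z=(\dot u,\dot x,\dot s)$ and $\dot v$ satisfy*
$$N\dot z=\begin{pmatrix}\dot v\\0\end{pmatrix},\qquad v\circ\dot u+u\circ\dot v=u\circ v-\mu e.\tag{A.1}$$
*Then $\bar u=u-\dot u$ and $\bar v=v-\dot v$ are positive, and $\bar\zeta=\bar u^T\bar v/m$ satisfies*
$$\|\bar u\circ\bar v-\bar\zeta e\|\le\alpha\bar\zeta,\qquad\bar\zeta\le\Big(1-\frac\sigma{2\sqrt m}\Big)\zeta.$$

*Proof.* Scale so that $\zeta=1$, and note that $\sigma\le1/4$ and $\mu\ge3/4$. Put $\pi=\dot u\circ\dot v$. Then $\bar u\circ\bar v=\mu e+\pi$ and $e^T\pi=\dot z^TN\dot z\ge0$. By (A.1), $4u_iv_i\pi_i\le(u_iv_i-\mu)^2$. So the positive entries of $\pi$ sum to at most
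$$\frac{\|u\circ v-\mu e\|^2}{4(1-\alpha)}\le\frac{\alpha^2+\sigma^2}{4(1-\alpha)}\le\tfrac23\alpha\sigma.$$
The negative entries have no larger absolute sum, so $\|\pi\|\le\frac{2\sqrt2}3\alpha\sigma\le\alpha/4$. Hence
$$\mu\le\bar\zeta\le\mu+\frac{\alpha\sigma}m\le1-\frac\sigma{2\sqrt m},\qquad\|\bar u\circ\bar v-\bar\zeta e\|\le\|\pi\|\le\alpha\bar\zeta.$$
Finally, $\bar u_i\bar v_i=\mu+\pi_i>0$ and $v_i\bar u_i+u_i\bar v_i=u_iv_i+\mu>0$, so $\bar u_i$ and $\bar v_i$ are both positive. $\square$
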